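\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pw}{\mathrm{Pr}}
\newcommand{\Ew}{\mathrm{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Bi}{\mathcal{B}}
\newcommand{\Va}{\mathcal{V}}
\newcommand{\Df}{\mathcal{D}}
\newcommand{\fh}{\widehat f}
\newcommand{\ft}{\widetilde f}
\newcommand{\Th}{\widehat T}
\newcommand{\Tt}{\widetilde T}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
{\bf\LARGE Early stopping and label propagation:\\[3pt]
Sharp rates with arbitrarily many unlabeled points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

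\begin{abstract}
Label propagation is a standard method of semi-supervised learning, but the harmonic function to which it converges collapses to a constant when the unlabeled points greatly outnumber the labeled ones. We show that the collapse is avoided by stopping the iteration early. We give a stopping rule that is computed from the eigenvalues of the graph Laplacian and uses no hold-out labels, and we bound the squared error of the stopped iterate on an arbitrary weighted graph. On $d$-dimensional geometric graphs with $m$ noisy labels of a Lipschitz function, the bound does not depend on the number of unlabeled points. It equals the minimax rate $m^{-2/(d+2)}$ for $d=2,3$, and it is $(\log m/m)^{1/3}$ for $d=4$ and $m^{-1/(d-1)}$ for $d\ge5$. We prove that no fixed number of iterations improves on the last two rates. We also show that the difference of two iterates attains the minimax rate in every dimension $d\ge 2$.
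\end{abstract}

\section{Introduction}

In many learning problems, unlabeled data are cheap and labels are scarce. A standard way to use the unlabeled points is to join similar ones by edges and to let the known labels spread through the graph. The classical algorithm of this kind is label propagation~\cite{ZG,ZGL,BDL}. It repeatedly replaces the value at each unlabeled vertex by the average over its neighbors, while holding the labeled vertices fixed. The iterates converge to the harmonic extension of the labels, and this limit is the usual output.

The limit has a well-known defect. Nadler, Srebro and Zhou~\cite{NSZ} showed that in dimension two or more, adding unlabeled points turns it into a constant with spikes at the labels. A large literature has responded by changing the method. Examples include higher powers of the Laplacian~\cite{ZB}, $p$-Laplacians~\cite{EA,ST}, reweighted graphs~\cite{CS} and Poisson learning~\cite{CCTS}. Statistical rates are known for kernel-based and Bayesian alternatives~\cite{Cab,SY}. Random walks of limited length, or with killing, have long been used on graphs~\cite{SJ,Zhou,SM,Wu}, and Keriven~\cite{Ker} gave examples in which a finite amount of smoothing of node features provably helps. Closest to our work is that of Calder, Slep\v{c}ev and Thorpe~\cite{CST}. For a geometric graph with edge length $\varepsilon$ in which a fraction $\beta$ of the vertices carry noiseless labels, they proved that the harmonic extension is well behaved when $\beta\gg\varepsilon^2$ and degenerate when $\beta\ll\varepsilon^2$. A fixed budget of labels always falls into the second regime once enough unlabeled data are collected. This leaves a basic question: can label propagation itself learn in that regime, and if so, at what rate?

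In this paper we answer both parts of the question. The unmodified iteration passes through a consistent estimate long before it degenerates, and a good time to stop can be read off from the spectrum of the graph. To our knowledge, this is the first consistency result for label propagation below the threshold $\beta\asymp\varepsilon^2$. It allows noisy labels, and it holds at the sparsest connectivity scale with no smoothness assumption on the density of the data.

Our first result (Theorem~\ref{ThmGraph}) bounds the error on an arbitrary weighted graph. The second (Theorem~\ref{ThmGeo}) determines the rate on geometric graphs up to constants. The stopped iterate is minimax optimal in dimensions two and three. From dimension four on it is consistent but slower, and a matching lower bound shows that the loss comes from the algorithm. The third result (Theorem~\ref{ThmDiff}) removes this loss by subtracting one iterate from another. Stopping when a complexity computed from empirical eigenvalues crosses a bias bound is a technique of Raskutti, Wainwright and Yu~\cite{RWY} for kernel gradient descent. Because of the clamping, label propagation is not a spectral filter of the Laplacian, so most of our work goes into controlling the walk absorbed at the random labeled set. Section~\ref{SecConn} relates the results to Laplacian smoothing.

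\section{Background and problem formulation}

We first describe the observation model and the algorithm, and then the regime in which its limit fails.

\subsection{Graphs and labels}

Let $V$ be a set of $N\ge2$ vertices with symmetric weights $W_{xy}\ge0$ and positive degrees $\deg(x)=\sum_yW_{xy}$. The transition matrix $P(x,y)=W_{xy}/\deg(x)$ is reversible with respect to the probability vector $\pi(x)\propto\deg(x)$. We write $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$, and measure errors in the corresponding norm $\|\cdot\|$. The Laplacian $I-P$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2$ and orthonormal eigenfunctions $\phi_k$. The \emph{energy} of a function is
\[
\En(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}\pi(x)P(x,y)\big(f(x)-f(y)\big)^2 .
\]

Each vertex belongs to the labeled set $S$ independently with probability $\beta$. For $x\in S$ we observe $Y_x\in[0,1]$. The variables $Y_x$ are independent of each other and of $S$, and $\EE Y_x=f^*(x)$. The goal is to estimate $f^*$ on all of $V$. The expected number of labels is $m=\beta N$. We also use $m_*=\beta/\max_x\pi(x)$, which equals $m$ on a regular graph. The symbols $\PP$ and $\EE$ refer to $(S,Y)$, with the graph held fixed.

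\subsection{The propagation update}

Starting from $u^0=z^0=0$, label propagation computes
\begin{equation}\label{EqUpdate}
\big(u^{t+1}(x),z^{t+1}(x)\big)=
\begin{cases}(Y_x,1)&x\in S,\\ \big(Pu^t(x),Pz^t(x)\big)&x\notin S.\end{cases}
\end{equation}
The estimate after $t$ steps is $\fh_t=u^t/z^t$, with the value $1/2$ where $z^t=0$. For binary labels, $u^t$ and $z^t-u^t$ are the two class scores, and $\fh_t$ normalizes them to sum to one. Thresholding $\fh_t$ at $1/2$ gives exactly the usual classifier with labels $\pm1$ and zero initialization~\cite{BDL}. Its excess classification error is at most $2\|\fh_t-f^*\|$.

Let $(X_r)_{r\ge0}$ be the random walk with transition matrix $P$. We write $\Pw_x$ and $\Ew_x$ for probability and expectation over the walk started at $x$. If $\tau=\min\{r\ge0:X_r\in S\}$, then induction on $t$ gives
\[
z^t(x)=\Pw_x(\tau<t),\qquad \fh_t(x)=\Ew_x\big[Y_{X_\tau}\mid\tau<t\big]\quad\text{when } z^t(x)>0.
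\]
The harmonic extension is $\fh_\infty$.

\subsection{Geometric graphs and degeneracy}

Fix $d\ge2$ and $A\ge1$. Let $1/\varepsilon$ be a power of two, and divide $[0,1]^d$ into \emph{cells} of side $\varepsilon$.

\begin{definition}
A graph with $V\subset[0,1]^d$ is \emph{geometric at scale $\varepsilon$} if the following hold.
\begin{itemize}
\item We have $N\varepsilon^d\ge\log(1/\varepsilon)$, and every cell contains between $\max\{3,N\varepsilon^d/A\}$ and $AN\varepsilon^d$ vertices.
\item All weights are at most one. We have $W_{xy}\ge1/A$ if $x\ne y$ lie in the same cell or in cells sharing a face, and $W_{xy}=0$ if $|x-y|>A\varepsilon$.
\end{itemize}
\end{definition}

Suppose that the vertices are sampled independently from a density bounded above and below. Chernoff's bound and a union bound over cells show that the usual constructions are geometric with probability at least $1-1/N$. These are the graph of radius $\eta\le1$ with $N\eta^d\ge C\log N$, for which $\varepsilon\asymp\eta$, and the symmetrized $k$-nearest-neighbor graph with $k\ge C\log N$, for which $\varepsilon\asymp(k/N)^{1/d}$. In statements about geometric graphs, constants depend only on $(d,A)$, and $c,C$ may change from line to line.

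We study these graphs in the regime
\begin{equation}\label{EqRegime}
m\ge3,\qquad \beta\le\varepsilon^2\le1/m .
\end{equation}
For the constructions above, with $m\ge3$ fixed and $\varepsilon\to0$, condition~\eqref{EqRegime} holds for all large $N$. The walk needs about $\varepsilon^{-2}$ steps to cross the domain and about $1/\beta$ steps to meet a label. It therefore forgets its starting point before it is absorbed, which is why $\fh_\infty$ degenerates~\cite{CST,CCTS}. Stopping at time $t$ conditions on the rare event of meeting a label quickly, and such a label is likely to be nearby.

\section{Main results and their consequences}

Two spectral quantities govern the error. The first is the approximation term
\[
\Bi(t)=\sum_{k}\min\{1,t\lambda_k\}\langle f^*,\phi_k\rangle^2\;\le\;t\,\En(f^*).
\]
The second is the complexity
\begin{equation}\label{EqV}
\Va(t)=\min_{s=0,1,2,\dots}\Big\{\frac st+\frac{\Df(s,t)}{m_*}\Big\},\qquad
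\Df(s,t)=\sum_{k}(1-\lambda_k)^{2s}\min\big\{1,(t\lambda_k)^{-2}\big\}.
\end{equation}
It is non-increasing in $t$ and depends only on the graph and on $\beta$.

\subsection{Stopping rule and general error bounds}

Given a bound $\rho^2>0$ on the energy of $f^*$, define the \emph{stopping time} and the \emph{critical rate} by
\begin{equation}\label{EqRule}
\Th=\min\{t\ge1:\Va(t)\le t\rho^2\},\qquad
\widehat\delta^{\,2}=\min_{t\ge1}\{t\rho^2+\Va(t)\}.
\end{equation}
Our bound also involves the truncated Green function $G_t=\sum_{r=0}^{t-1}P^r$, through
\[
\Gamma_t=\max_yG_t(y,y),\qquad\gamma_t=\min_yG_t(y,y)\ge1,\qquad\kappa_t=\Gamma_t/\gamma_t .
\]
The ratio $\kappa_t$ equals one on every vertex-transitive graph. We will see that it is bounded on geometric graphs for all $t\le N$.

\begin{theorem}\label{ThmGraph}
There is a universal constant $c$ such that the following hold on every weighted graph.
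\begin{enumerate}
\item[(a)] For every $t\ge1$ with $\beta t\le\gamma_t$,
\[
\EE\|\fh_t-f^*\|^2\le c\,\big\{\kappa_t\Bi(t)+\kappa_t^2\Va(t)\big\}.
\]
\item[(b)] If $\En(f^*)\le\rho^2$ and $\beta\le\rho^2$, then
\[
\EE\|\fh_{\Th}-f^*\|^2\le c\,\kappa_{\Th}^2\,\widehat\delta^{\,2}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks:} Neither part needs a lower bound on the label rate. Part (a) also applies to rough functions, since $\Bi(t)\le2\|f^*-g\|^2+2t\En(g)$ for every $g$. Time acts in the opposite direction to that in gradient descent: here further iterations reduce the variance and increase the bias.

\subsection{Consequences for specific classes of graphs}

\paragraph{Geometric graphs:} Let $\mathcal F$ be the class of $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$. Its members have energy at most $A^2\varepsilon^2$, so we take $\rho=A\varepsilon$. Define
\[
\delta_m^2=\begin{cases}m^{-2/(d+2)}&d=2,3,\\ (\log m/m)^{1/3}&d=4,\\ m^{-1/(d-1)}&d\ge5.\end{cases}
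\]

\begin{theorem}\label{ThmGeo}
There are positive constants $c,C,m_0$ such that the following hold on every geometric graph satisfying~\eqref{EqRegime}.
\begin{enumerate}
\item[(a)] For all $f^*\in\mathcal F$, we have $\EE\|\fh_{\Th}-f^*\|^2\le C\delta_m^2$. Moreover $\Th\le C\delta_m^2/\varepsilon^2$.
\item[(b)] If $d\ge4$ and $m\ge m_0$, there is an $f^*\in\mathcal F$ such that, with Bernoulli labels,
\[
\inf_{1\le t\le\infty}\EE\|\fh_t-f^*\|^2\ge c\,\delta_m^2 .
\]
\item[(c)] If $m\ge m_0$, there is an $f^*\in\mathcal F$ with $\EE\|\fh_\infty-f^*\|^2\ge c$.
\end{enumerate}
\end{theorem}

Part (c) is a finite-sample form of the known degeneracy, included for comparison. A standard argument (Appendix~\ref{AppMinimax}) shows that, with Bernoulli labels and $m\ge m_0$, every estimator $\fh$ satisfies
\begin{equation}\label{EqMinimax}
\sup_{f^*\in\mathcal F}\EE\|\fh-f^*\|^2\ge c\,m^{-2/(d+2)}.
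\end{equation}
The stopped iterate is therefore minimax optimal for $d=2,3$. For $d\ge4$, part (b) shows that even an oracle that picks $t$ from the graph and $f^*$ cannot improve on its worst-case rate. With randomly sampled vertices, the remark after Theorem~\ref{ThmGraph} and the density of Lipschitz functions in $L^2$ also show that $\fh_{\Th}$ is consistent for every measurable $f^*$ as $m\to\infty$.

\paragraph{Clustered graphs:} Suppose that $f^*$ is constant on each of $K$ well-connected clusters. Then $\En(f^*)$ is at most the fraction of edge weight that joins different clusters, and the dependence on the number of labels is parametric.

\begin{corollary}\label{CorCluster}
In addition to the conditions of Theorem~\ref{ThmGraph}(b), suppose that $\rho\le1$ and that $|1-\lambda_k|\le1-\eta$ for all $k>K$, where $\eta>0$. Then, for a universal constant $c$,
\[
\EE\|\fh_{\Th}-f^*\|^2\le c\,\kappa_{\Th}^2\Big\{\frac K{m_*}+\rho\sqrt{\frac{\log N}{\eta}}\Big\}.
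\]
\end{corollary}

\subsection{The minimax rate in every dimension}

The loss in high dimension comes from labels that are met in the first few steps, which receive too much weight. They can be discounted by storing one earlier iterate. Define
\[
\ft_t(x)=\frac{u^{2t}(x)-u^t(x)}{z^{2t}(x)-z^t(x)}=\Ew_x\big[Y_{X_\tau}\mid t\le\tau<2t\big],
\]
again with the value $1/2$ where the denominator vanishes. With $s_t=\lfloor t/(4\kappa_t)\rfloor$, set
\[
\widetilde\Va(t)=\frac1{m_*}\sum_k(1-\lambda_k)^{2s_t},\qquad
\Tt=\min\{t\ge1:\widetilde\Va(t)\le t\rho^2\}.
\]

\begin{theorem}\label{ThmDiff}
\begin{enumerate}
\item[(a)] There is a universal constant $c$ such that, on every graph and for every $t\ge1$ with $\beta t\le\gamma_t$,
\[
\EE\|\ft_t-f^*\|^2\le c\,\big\{\kappa_t\Bi(t)+\kappa_t^2\widetilde\Va(t)+\beta t/\gamma_t\big\}.
\]
\item[(b)] On every geometric graph satisfying~\eqref{EqRegime}, with $\rho=A\varepsilon$,
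\[
\sup_{f^*\in\mathcal F}\EE\|\ft_{\Tt}-f^*\|^2\le C\,m^{-2/(d+2)}.
\]
\end{enumerate}
\end{theorem}

By~\eqref{EqMinimax}, this rate is optimal for every $d\ge2$.

\subsection{Connections to Laplacian smoothing}\label{SecConn}

Up to constants, $\Df(0,t)$ equals $\sum_k(1+t\lambda_k)^{-2}$, which is the variance factor of the penalized smoother $(I+t(I-P))^{-1}$. The number of iterations thus plays the role of the penalty parameter. For fully labeled geometric graphs, Green, Balakrishnan and Tibshirani~\cite{GBT} used this sum to show that Laplacian smoothing is minimax optimal for $d<4$, and optimal up to a logarithmic factor for $d=4$. The sum is not enough in our setting, since for $d\ge4$ it diverges as $\varepsilon\to0$ with $\varepsilon^2t$ fixed. The minimum over $s$ in~\eqref{EqV} makes our bound uniform in $N$.

There is also an informal explanation of the critical dimension. The weight of a label at distance $\ell$ behaves like the Green function $\ell^{2-d}$, cut off at distance $\varepsilon\sqrt t$. So $\fh_t$ resembles a local average with a singular kernel. Such averages are known to be optimal when the kernel is square integrable~\cite{BRT}, which here means $d<4$.

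\section{Proofs}

The main arguments are given here, and the estimates for random walks on geometric graphs are proved in the appendices. Let $T_y=\min\{r\ge0:X_r=y\}$ and $H_t(x,y)=\Pw_x(T_y<t)$. For given $x$ and $t$, put
\[
w_y=\Pw_x(\tau<t,\,X_\tau=y)\le H_t(x,y)\one\{y\in S\},\qquad \bar w_y=w_y/z^t(x),
\]
with $\bar w_y=0$ if $z^t(x)=0$. When $z^t(x)>0$, the weights $\bar w_y$ sum to one and
\begin{equation}\label{EqDecomp}
\EE\big[(\fh_t(x)-f^*(x))^2\mid S\big]=\Big(\sum_y\bar w_y\big(f^*(y)-f^*(x)\big)\Big)^2+\sum_y\bar w_y^2\var(Y_y).
\end{equation}

\subsection{Proof of Theorem~\ref{ThmGraph}}

We drop the subscript $t$ from $H,\Gamma,\gamma,\kappa$. Decomposing at the first visit to $y$ gives $G_n(x,y)=\sum_{r<n}\Pw_x(T_y=r)G_{n-r}(y,y)$. Taking $n=t$ and $n=2t$, and then summing over $y$, we obtain
\begin{equation}\label{EqHit}
\frac{G_t(x,y)}\Gamma\le H(x,y)\le\frac{G_{2t}(x,y)}\gamma,\qquad
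\frac t\Gamma\le\sum_yH(x,y)\le\frac{2t}\gamma .
\end{equation}
For an integer $0\le s\le t$, let $F=G_{2t}-G_s$. Reversibility gives $\pi(x)F(x,y)^2=\pi(y)F(x,y)F(y,x)$. The eigenvalues of $F$ have modulus at most $|1-\lambda_k|^s\min\{2t,2/\lambda_k\}$. Hence
\begin{equation}\label{EqFrob}
\frac1{\beta t^2}\sum_{x,y}\pi(x)F(x,y)^2\le\frac{\tr F^2}{m_*t^2}\le\frac{4\Df(s,t)}{m_*}.
\end{equation}

The key step is to show that the normalizer $z^t(x)$ is rarely small. We state this bound, complete the proof with it, and then prove it.

\begin{lemma}[Lower tail of the normalizer]\label{LemNorm}
Suppose that $\beta t\le\gamma$ and $0\le s\le t/(4\kappa)$, and let $\theta=\beta t/(20\Gamma)$. Then
\[
\sum_x\pi(x)\,\PP\big(z^t(x)<\theta\big)\le6400\,\kappa^2\,\Df(s,t)/m_* .
\]
\end{lemma}

Let $s$ attain the minimum in~\eqref{EqV}. The error is always at most one. If $s>t/(4\kappa)$, then $\kappa\Va(t)\ge1/4$ and part (a) is trivial. Otherwise Lemma~\ref{LemNorm} accounts for the event $z^t(x)<\theta$. On the complementary event, \eqref{EqHit} gives
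\[
\bar w_y\le(a_y+b_y)\one\{y\in S\},\qquad a_y=\frac{20\kappa\,G_s(x,y)}{\beta t},\quad b_y=\frac{20\kappa\,F(x,y)}{\beta t}.
\]
By Jensen's inequality, the first term of~\eqref{EqDecomp} contributes at most
\[
\frac{20\kappa}t\sum_{x,y}\pi(x)G_{2t}(x,y)\big(f^*(y)-f^*(x)\big)^2
=\frac{40\kappa}t\sum_{r<2t}\langle f^*,(I-P^r)f^*\rangle\le160\,\kappa\Bi(t),
\]
where we used $1-(1-\lambda)^r\le\min\{2,r\lambda\}$ for $\lambda\in[0,2]$. For the second term, note that $\min\{1,(a+b)^2\}\le2a+4b^2$ and $\var(Y_y)\le1/4$. By~\eqref{EqFrob}, this term contributes at most $10\kappa s/t+1600\kappa^2\Df(s,t)/m_*$. Adding the three contributions proves part (a).

For part (b), every $t<\Th$ satisfies $\Va(t)\ge\Va(\Th-1)>(\Th-1)\rho^2\ge\Th\rho^2/2$, and every $t\ge\Th$ satisfies $t\rho^2\ge\Th\rho^2$. Therefore
\begin{equation}\label{EqStop}
\Va(\Th)\le\Th\rho^2\le2\widehat\delta^{\,2}.
\end{equation}
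If $\widehat\delta^{\,2}\ge1/2$, the claim is trivial. Otherwise $\beta\Th\le\rho^2\Th\le1$, so part (a) applies at $\Th$, and $\Bi(\Th)\le\Th\rho^2$. \qed

\subsubsection{Proof of Lemma~\ref{LemNorm}}

Fix $x$, and let $U=\{y:G_s(x,y)\le F(x,y)\}$. By~\eqref{EqHit}, we have $H(x,y)\le2F(x,y)/\gamma$ on $U$, while $\sum_{y\notin U}H(x,y)\le2s/\gamma\le t/(2\Gamma)$. Let $M$ be the number of distinct vertices of $U$ that the walk visits before time $t$. It follows that $\Ew_xM\ge t/(2\Gamma)$. The strong Markov property gives
\[
\Ew_xM^2\le2\sum_{y,y'\in U}\Pw_x(T_y\le T_{y'}<t)\le2\sum_{y\in U}H(x,y)\sum_{y'}H(y,y')\le\frac{4t}\gamma\,\Ew_xM .
\]
Let $Z$ be the probability that the walk visits $S\cap U$ before time $t$, so that $Z\le z^t(x)$. By the Cauchy--Schwarz inequality and $\beta t\le\gamma$,
\[
\EE Z=\Ew_x\big[1-(1-\beta)^M\big]\ge\Ew_x\frac{\beta M}{1+\beta M}\ge\frac{(\beta\Ew_xM)^2}{\beta\Ew_xM+\beta^2\Ew_xM^2}\ge\frac{\beta\Ew_xM}5\ge2\theta .
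\]
Adding a vertex $y\in U$ to $S$ changes $Z$ by at most $H(x,y)$. The Efron--Stein inequality therefore gives $\var Z\le\beta\sum_{y\in U}H(x,y)^2\le4\beta\gamma^{-2}\sum_yF(x,y)^2$. By Chebyshev's inequality,
\[
\PP\big(z^t(x)<\theta\big)\le\frac{1600\,\kappa^2}{\beta t^2}\sum_yF(x,y)^2 .
\]
Averaging over $x$ and applying~\eqref{EqFrob} completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThmGeo}}

A \emph{block} is a dyadic subcube of side at least $\varepsilon$. For a block $B$, let $f_B$ be the $\pi$-weighted mean of $f$ on $B$, and let $\En_B(f)$ be the part of the energy that comes from pairs inside $B$. The next lemma is proved in Appendix~\ref{AppGeo}.

\begin{lemma}[Walks on geometric graphs]\label{LemGeo}
On a geometric graph, $\pi(x)\asymp1/N$ and $I+P\succeq cI$. In addition:
\begin{enumerate}
\item[(i)] For each block $B$ of side $R\varepsilon$ and each $f$, we have $\sum_{x\in B}\pi(x)(f(x)-f_B)^2\le CR^2\En_B(f)$.
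\item[(ii)] For $r\ge1$, we have $P^r(x,y)\le\frac CN\big(1+(\varepsilon^2r)^{-d/2}\big)$. Moreover, $\kappa_t\le\Gamma_t\le C$ for $t\le N$.
\item[(iii)] If $X_0\sim\pi$, then $\Pw(|X_r-X_0|\ge b\varepsilon)\le Ce^{-cb^2/r}$ for all $r\ge1$ and $b>0$.
\end{enumerate}
\end{lemma}

In particular $m_*\asymp m$, and $\tr P^r\le C(1+(\varepsilon^2r)^{-d/2})$ for $r\ge1$.

\subsubsection{The upper bound}

We use the shrinkage inequality $1-(1-a)^t\ge\frac12\min\{1,ta\}$ for $a\in[0,1]$ (see~\cite{RWY}). With $a=1-(1-\lambda)^2\le2\lambda$, it yields $\min\{1,(t\lambda)^{-1}\}\le\frac4t\sum_{r<t}(1-\lambda)^{2r}$. Hence, for $1\le s\le t$,
\[
\Df(s,t)\le\frac{16}{t^2}\sum_{r,r'<t}\tr P^{2(s+r+r')}\le C+\frac C{\varepsilon^dt^2}\sum_{j=s}^{3t}j^{1-d/2}.
\]
Write $\delta=\delta_m$, and take $t=\lceil\delta^2/\varepsilon^2\rceil$ and $s=\lceil\delta^2t\rceil$. Since $1\ge\delta^2\ge m^{-1/2}\ge\varepsilon$, we have $\varepsilon^2t\asymp\delta^2$ and $s/t\asymp\delta^2$. Consequently
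\[
\widehat\delta^{\,2}\le C\delta^2+\frac C{m\delta^d}\times
\begin{cases}1&d=2,3,\\ \log m&d=4,\\ \delta^{4-d}&d\ge5.\end{cases}
\]
In each case the right side is at most $C\delta^2$. The bound on $\Th$ now follows from~\eqref{EqStop}. If $\widehat\delta^{\,2}\ge1/2$, the error bound is trivial. Otherwise $\Th\le1/\beta\le N$, so $\kappa_{\Th}\le C$, and Theorem~\ref{ThmGraph}(b) proves part (a).

\subsubsection{Lower bound on the bias}

\begin{lemma}[Late stopping]\label{LemLate}
There are constants $K,C_1\ge1$ and $c_1,c_2\in(0,1)$ with the following property. If~\eqref{EqRegime} holds and $C_1m^{-1/d}\le\delta\le c_1$, then some $f^*\in\mathcal F$ with values in $[2/3,3/4]$ satisfies
\[
\EE\|\fh_t-f^*\|^2\ge c_2\delta^2\qquad\text{for all }K\delta^2/\varepsilon^2\le t\le\infty .
\]
\end{lemma}

Taking $\delta=c_1$ proves part (c) of the theorem.

\begin{proof}
We will choose a large integer $J$, a small power of two $a$, and a large $K$, in this order, followed by $c_1$ and $C_1$. The constants $c,C,c_0$ below do not depend on these choices.

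Let $\ell\in(\delta/2,\delta]$ be a power of two. Since $m^{-1/d}\ge\varepsilon$, a large $C_1$ ensures that $a\ell\ge4\varepsilon$ and $m\ge J$. In each block of side $\ell$, select one sub-block of side $a\ell$. Let $D$ be the union of these sub-blocks, and let $D_0$ be the union of the concentric cubes of half their side. Both are unions of cells, so $\pi(D_0)\asymp\pi(D)\asymp a^d$. Let $f^*=2/3$ outside $D$. On each selected sub-block, let $f^*$ be $2/3$ plus the distance to the boundary of the sub-block. Then $f^*-2/3$ is at most $a\ell/2$ everywhere and at least $a\ell/4$ on $D_0$.

If $x\in D_0$, $z^t(x)>0$ and $\sum_{y\in D}\bar w_y\le1/4$, the first term of~\eqref{EqDecomp} is at least $(a\ell/8)^2$. It suffices to show that such pairs $(x,S)$ have $\pi\otimes\PP$-measure at least $\pi(D_0)/2$.

\emph{The normalizer.} Let $n=\min\{t,\lfloor1/\beta\rfloor\}$. For small $c_1$ we have $n\ge K\delta^2/\varepsilon^2$. Apply Lemma~\ref{LemNorm} at time $n$ with $s=\lfloor n/(4\kappa_n)\rfloor\ge cn$, and use $\Df(s,n)\le\tr P^{2s}$. We get $z^t(x)\ge z^n(x)\ge c_0\beta n$ outside a set of measure $C/(m\delta^d)$. For large $C_1$, this measure is at most $\pi(D_0)/4$.

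\emph{The weight on $D$.} We have
\begin{equation}\label{EqSplit}
\EE\sum_{y\in D}w_y\le\beta\sum_{r<Jn}P^r(x,D)+\EE\,\Pw_x(Jn\le\tau<t).
\end{equation}
The last term vanishes unless $n=\lfloor1/\beta\rfloor$, in which case $\beta n\ge1/2$. To bound it, let $M$ be the number of distinct vertices visited before time $Jn\le N$, and let $\nu_y$ count the visits to $y$. Then $(Jn)^2\le M\sum_y\nu_y^2$ and $\Ew_x\sum_y\nu_y^2\le2Jn\Gamma_{Jn}$. Hence the last term is at most
\[
\Ew_x(1-\beta)^M\le\Ew_x\frac1{\beta M}\le\frac{2\Gamma_{Jn}}{\beta Jn}\le\frac{C\beta n}J .
\]
For the first term, let $\Pi$ be the orthogonal projection that averages over blocks of side $\ell$. We have $\Pi\one_D\le Ca^d$. Since $I+P\succeq cI$, we also have $\En(P^rf)\le C\langle f,(I-P^2)P^{2r}f\rangle\le C\|f\|^2/(r+1)$. Lemma~\ref{LemGeo}(i) then gives
\[
\langle\one_D,P^r\one_D\rangle=\langle\Pi\one_D,P^r\one_D\rangle+\langle\one_D,(I-\Pi)P^r\one_D\rangle
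\le C\pi(D)\Big(a^d+\frac{\ell}{\varepsilon\sqrt{r+1}}\Big).
\]
Summing~\eqref{EqSplit} over $D_0\subset D$, we find that
\[
\sum_{x\in D_0}\pi(x)\,\EE\sum_{y\in D}w_y\le C\beta n\,\pi(D_0)\Big(\frac1J+Ja^d+\sqrt{J/K}\Big).
\]
Choose $J,a,K$ so that the right side is at most $c_0\beta n\,\pi(D_0)/16$. By Markov's inequality, the pairs with $x\in D_0$ and $\sum_{y\in D}w_y>c_0\beta n/4$ have measure at most $\pi(D_0)/4$. Together with the bound on the normalizer, this proves the lemma.
\end{proof}

\subsubsection{Lower bound on the variance}

For earlier times we need two more lemmas. The first holds on every graph.

\begin{lemma}\label{LemVar}
Suppose that $\beta t\le1$. Fix $x\in V$, a set $L\subset V$, and $\zeta>0$ with $\zeta\ge\beta\sum_{y\notin L}H_t(x,y)$. Then
\[
\EE\sum_y\bar w_y^2\ge e^{-4}(1-\beta)^{|L|}\,\beta\sum_y\Big(\frac{H_t(x,y)}{H_t(x,y)+\zeta}\Big)^2 .
\]
\end{lemma}

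\begin{proof}
Fix $y$ with $H=H_t(x,y)>0$. Let $\EE'$ denote expectation given that $y\in S$ and $S\cap L\subset\{y\}$. This event has probability at least $\beta(1-\beta)^{|L|}$. A path that reaches $y$ before time $t$ first meets at most $t-1$ other vertices, so $\EE'w_y\ge(1-\beta)^{t-1}H\ge H/e$. Also $w_y\le H$ and $\EE'z^t(x)\le H+\zeta$. By the Cauchy--Schwarz inequality,
\[
(H/e)^2\le\EE'[\bar w_y]\;\EE'[w_yz^t(x)]\le\EE'[\bar w_y]\,H(H+\zeta).
\]
Now use $\EE'\bar w_y^2\ge(\EE'\bar w_y)^2$ and sum over $y$.
\end{proof}

The second lemma is proved in Appendix~\ref{AppSpread}.

\begin{lemma}[Lower bound on hitting probabilities]\label{LemSpread}
There is a constant $C_0$ such that the following holds on a geometric graph. Let $R\le1/\varepsilon$ be a power of two, and let $C_0R\le t\le R^2$. Then for each $x$ in a set of $\pi$-measure at least $3/4$, at least $cN(R\varepsilon)^d$ vertices $y$ satisfy
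\[
H_t(x,y)\ge\frac{cR^2}{N(R\varepsilon)^d}\,e^{-CR^2/t}.
\]
\end{lemma}

We now prove part (b). Let $d\ge4$, let $m$ be large, and take the function $f^*$ of Lemma~\ref{LemLate} with $\delta=\delta_m$. This is allowed because $\delta_m\to0$ and $m\delta_m^d\to\infty$. It remains to treat $t<K\delta^2/\varepsilon^2$, for which $\beta t\le\varepsilon^2t\le1$. The labels have variance at least $3/16$, so by~\eqref{EqDecomp} the error is at least $\frac3{16}\sum_x\pi(x)\EE\sum_y\bar w_y^2$.

Let $R_1$ be the power of two with $m^{-1/d}/2<R_1\varepsilon\le m^{-1/d}$. Then $N(R_1\varepsilon)^d\asymp1/\beta$ and $R_1\ge m^{1/4}/2\ge C_0$.

\paragraph{Case $t<C_0R_1$:} At most $C/\beta$ vertices can be reached from $x$ before time $t$. With probability at least $c$, none is labeled, and then $\fh_t(x)=1/2$. Since $f^*\ge2/3$, the error is at least a constant.

\paragraph{Case $C_0R_1\le t\le R_1^2$:} Put $\Lambda=R_1^2/t\ge1$. By Lemma~\ref{LemSpread}, for $x$ in a set of measure $3/4$ there are at least $c/\beta$ vertices with $H_t(x,y)\ge\zeta:=c\beta R_1^2e^{-C\Lambda}$. Let $L(x)$ be the set of vertices within distance $bR_1\varepsilon$ of $x$. Since $H_t\le G_t$, Lemma~\ref{LemGeo}(iii) gives
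\[
\beta\sum_x\pi(x)\sum_{y\notin L(x)}H_t(x,y)\le C\beta R_1^2e^{-cb^2\Lambda}\le\zeta/4
\]
when $b$ is a large enough constant. By Markov's inequality, the condition of Lemma~\ref{LemVar} holds with $L=L(x)$ for $x$ in a set of measure $3/4$. On the intersection of the two sets, the lemma gives $\EE\sum_y\bar w_y^2\ge c$, because $|L(x)|\le C/\beta$. The error is again at least a constant.

\paragraph{Case $R_1^2<t<K\delta^2/\varepsilon^2$:} Put
\[
h=\varepsilon\sqrt t,\qquad k=mh^d\ge2^{-d},\qquad \ell_0=(mh^2)^{-1/(d-2)}=hk^{-1/(d-2)}\le4h .
\]
Let $\ell$ range over the powers of two in $[\ell_0/8,h]$. There is at least one. Since $\ell_0\ge c(m\delta^2)^{-1/2}\ge c\varepsilon/\delta$, each satisfies $R=\ell/\varepsilon\ge C_0$. Define
\[
p_\ell=\frac{\ell^{2-d}}{mh^2}\le8^{d-2},\qquad \alpha(x,y)=\frac{H_t(x,y)}{H_t(x,y)+\beta t}.
\]
Apply Lemma~\ref{LemSpread} at time $R^2\le t$. For $x$ in a set of measure $3/4$, at least $cN\ell^d$ vertices satisfy $H_t(x,y)\ge c\,p_\ell\,\beta t$, and hence $\alpha(x,y)\ge c'p_\ell$. The levels $p_\ell$ form a geometric sequence, so $\sum_\ell p_\ell^2\one\{\alpha\ge c'p_\ell\}\le C\alpha^2$. Lemma~\ref{LemVar}, with $L=\emptyset$ and $\zeta=\beta t$, now shows that the error is at least
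\[
c\beta\sum_{x,y}\pi(x)\alpha(x,y)^2\ge c\sum_\ell m\ell^dp_\ell^2=c\sum_\ell\frac{\ell^{4-d}}{mh^4}\ge
\begin{cases}c\,k^{-1}\log(2+k)&d=4,\\ c\,k^{-2/(d-2)}&d\ge5.\end{cases}
\]
Both expressions decrease in $k$, and $k\le Cm\delta^d$. Substituting the value of $\delta_m$ shows that each is at least $c\delta_m^2$. \qed

\subsection{Proof of Corollary~\ref{CorCluster}}

With $s=\lceil\eta^{-1}\log N\rceil$, we have $\Df(s,t)\le K+Ne^{-2\eta s}\le K+1$. Taking $t=\lceil\sqrt s/\rho\rceil$ in~\eqref{EqRule} gives $\widehat\delta^{\,2}\le3\rho\sqrt s+(K+1)/m_*$. The claim follows from Theorem~\ref{ThmGraph}(b). \qed

\subsection{Proof of Theorem~\ref{ThmDiff}}

The estimate $\ft_t(x)$ is a weighted average of the labels, so~\eqref{EqDecomp} applies to it. Its unnormalized weights are $\widetilde w_y=\Pw_x(t\le\tau<2t,\,X_\tau=y)$. The Markov property at time $t$ and~\eqref{EqHit} give
\[
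\widetilde w_y\le\gamma_t^{-1}(P^tG_{2t})(x,y)\one\{y\in S\}.
\]
Let $\theta=\beta t/(20\Gamma_t)$, and define the random set $O=\{v:z^t(v)<\theta\}$. The normalizer satisfies
\[
\sum_y\widetilde w_y=\sum_v\Pw_x(\tau\ge t,\,X_t=v)\,z^t(v)\ge\theta\big(1-z^t(x)-P^t(x,O)\big).
\]
It is at least $\theta/3$ unless $z^t(x)>1/3$ or $P^t(x,O)>1/3$. By~\eqref{EqHit}, we have $\EE z^t(x)\le2\beta t/\gamma_t$. By stationarity and Lemma~\ref{LemNorm} with $s=s_t$,
\[
\sum_x\pi(x)\EE P^t(x,O)=\EE\pi(O)\le6400\kappa_t^2\widetilde\Va(t).
\]
Markov's inequality shows that the exceptional pairs $(x,S)$ contribute at most $c(\beta t/\gamma_t+\kappa_t^2\widetilde\Va(t))$.

For the other pairs, the normalized weight of $y$ is at most $60\kappa_t(\beta t)^{-1}(P^tG_{2t})(x,y)\one\{y\in S\}$. As in the proof of Theorem~\ref{ThmGraph}, the two terms of~\eqref{EqDecomp} contribute at most
\[
\frac{c\kappa_t}t\sum_{r=t}^{3t-1}\langle f^*,(I-P^r)f^*\rangle\le c'\kappa_t\Bi(t)
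\qquad\text{and}\qquad
\frac{c\kappa_t^2\tr\big((P^tG_{2t})^2\big)}{m_*t^2}\le c'\kappa_t^2\widetilde\Va(t).
\]
This proves part (a).

For part (b), let $\delta^2=m^{-2/(d+2)}\ge\varepsilon^2$ and $t=\lceil b\delta^2/\varepsilon^2\rceil$, where $b$ is a large constant. We may assume that $2b\delta^2\le1$, since otherwise the claim is trivial. Then $\beta t\le1$, so $\kappa_t\le C$ and $s_t\ge ct$. Lemma~\ref{LemGeo}(ii) gives $\widetilde\Va(t)\le C/(m\delta^d)=C\delta^2$, with $C$ independent of $b$. For $b\ge C$ this is at most $t\rho^2$, so $\Tt\le t$. At time $\Tt$, each term in part (a) is at most $C\rho^2\Tt\le C\delta^2$. \qed

\section{Discussion}

We have shown that label propagation can learn in the regime where its limit is degenerate. A stopping time computed from the Laplacian eigenvalues gives error bounds that do not deteriorate as unlabeled points are added. On geometric graphs, the stopped iterate has the exact rate $\delta_m^2$, which is minimax optimal below dimension four. The difference of two iterates is minimax optimal in every dimension $d\ge2$.

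Several questions remain. Our rule needs a bound $\rho^2$ on the energy, and it would be useful to adapt to this quantity without holding out labels. The lower bound in Theorem~\ref{ThmGeo}(b) lets the stopping time depend on the graph and on $f^*$, but not on the realized labeled set or labels. We have not determined the best dependence on $\kappa_t$ for inhomogeneous graphs. Finally, combinations of more than two iterates might exploit smoothness beyond the Lipschitz class.

\appendix

\section{Proof of Lemma~\ref{LemGeo}}\label{AppGeo}

The methods here are classical. We include the proofs because the degrees of our graphs are unbounded.

Let $n=N\varepsilon^d$. All degrees are of order $n$, so $\pi(x)\asymp1/N$ and $P(x,y)\le C/n$. For distinct vertices in the same cell or in cells sharing a face, $\pi(x)P(x,y)\ge c/(Nn)$. A cell $Q$ with $n_Q\ge3$ vertices satisfies
\[
\sum_{x\ne y\in Q}(f(x)+f(y))^2\ge2(n_Q-2)\sum_{x\in Q}f(x)^2 .
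\]
Since $\langle f,(I+P)f\rangle=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)+f(y))^2$, we get $I+P\succeq cI$.

\paragraph{Part (i):} Let $\bar f_Q$ be the unweighted mean on a cell. Then $N^{-1}\sum_{x\in Q}(f(x)-\bar f_Q)^2\le C\En_Q(f)$. For cells sharing a face, Jensen's inequality bounds $\varepsilon^d(\bar f_Q-\bar f_{Q'})^2$ by a constant times the energy of the edges between them. The combinatorial Laplacian of the grid $\{1,\dots,R\}^d$ has spectral gap at least $4/R^2$. Applying this to the cell means, and adding the deviations within cells, gives (i).

\paragraph{Part (ii):} We use Nash's argument (see~\cite{DSC}). Projecting onto block averages and applying (i) gives, for every power of two $1\le R\le1/\varepsilon$,
\[
\|f\|^2\le CR^2\En(f)+b_R\|f\|_{L^1(\pi)}^2,\qquad b_R=C(R\varepsilon)^{-d}.
\]
Let $f_r^x=P^r(x,\cdot)/\pi(\cdot)$ and $a_r=\|f_r^x\|^2$. Then $f^x_{r+1}=Pf^x_r$ and $\|f_r^x\|_{L^1(\pi)}=1$. Also $a_r-a_{r+1}=\langle f^x_r,(I-P^2)f^x_r\rangle\ge c\En(f^x_r)$. Therefore
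\[
a_{r+1}-b_R\le(1-c/R^2)(a_r-b_R).
\]
After enlarging the constant in $b_R$, we have $a_1\le2b_1$. Once $a_r\le2b_{R/2}$, a further $CR^2$ steps bring it below $2b_R$. Summing these times over dyadic scales gives $a_r\le C(1+(\varepsilon^2r)^{-d/2})$. For $r\ge2$, we apply the Cauchy--Schwarz inequality to $P^r(x,y)/\pi(y)=\langle f^x_{\lfloor r/2\rfloor},f^y_{\lceil r/2\rceil}\rangle$. The case $r=1$ was noted above. Finally, since $n\ge\max\{3,\log(1/\varepsilon)\}$,
\[
\Gamma_t\le1+\frac{Ct}N+\frac Cn\sum_{1\le r\le\varepsilon^{-2}}r^{-d/2}\le C\qquad\text{for }t\le N.
\]

\paragraph{Part (iii):} We use the forward--backward decomposition of Lyons and Zheng~\cite{LZ}. Let $\varphi$ be a coordinate function, so that $|P\varphi-\varphi|\le A\varepsilon$. Then
\[
(\varphi+P\varphi)(X_r)-(\varphi+P\varphi)(X_0)=\sum_{i=1}^r\big[\varphi(X_i)-P\varphi(X_{i-1})\big]-\sum_{i=1}^r\big[\varphi(X_{i-1})-P\varphi(X_i)\big].
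\]
The first sum is a martingale. By stationarity and reversibility, the second is a martingale in reversed time. Both have increments bounded by $2A\varepsilon$, and the left side is within $2A\varepsilon$ of $2(\varphi(X_r)-\varphi(X_0))$. Azuma's inequality and a union bound over coordinates give (iii). \qed

\section{Proof of Lemma~\ref{LemSpread}}\label{AppSpread}

We apply Moser's estimate for the logarithm of a supersolution~\cite{Mos} to a resolvent. Let $b\ge1$ be a large constant, put $C_0=4b$, and let $q$ be the power of two with $t/(2bR)<q\le t/(bR)$. Then $2\le q\le R$ and $t/q^2\ge bR/q\ge1$. Fix $x$, and define
\[
v(y)=\sum_{r\ge0}(1-q^{-2})^r\,\frac{P^r(x,y)}{\pi(y)},\qquad\omega=\frac{q^2}{(q\varepsilon)^d}.
\]
The graph is connected, so $v>0$. By reversibility, $Pv\le(1+2q^{-2})v$. The constants in the first three steps do not depend on $b$.

\paragraph{Oscillation of $\log v$:} Let $B$ be a block of side $j\varepsilon$ with $j\ge q$, and let $\psi=(1-\mathrm{dist}(\cdot,B)/(j\varepsilon))_+$. Then $\|\psi\|^2\le C\pi(B)$ and $\En(\psi)\le C\pi(B)/j^2$. Writing values as subscripts, we have the identity
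\[
(v_y-v_z)\Big(\frac{\psi_y^2}{v_y}-\frac{\psi_z^2}{v_z}\Big)=(\psi_y-\psi_z)^2-v_yv_z\Big(\frac{\psi_y}{v_y}-\frac{\psi_z}{v_z}\Big)^2 .
\]
For $y,z\in B$, the subtracted term equals $(v_y-v_z)^2/(v_yv_z)\ge(\log v_y-\log v_z)^2$. Summing against $\frac12\pi(y)P(y,z)$ gives
\[
\En_B(\log v)\le\En(\psi)-\langle\psi^2/v,(I-P)v\rangle\le\En(\psi)+2q^{-2}\|\psi\|^2\le C\pi(B)/q^2 .
\]
By Lemma~\ref{LemGeo}(i), the standard deviation of $\log v$ under $\pi(\cdot\mid B)$ is at most $Cj/q$.

\paragraph{A block on which $v$ is large:} Let $v_0(y)=\sum_{q^2\le r<2q^2}P^r(x,y)/\pi(y)$. Then $v\ge cv_0$ and $\sum_y\pi(y)v_0(y)=q^2$. Also $v_0\le C\omega$ by Lemma~\ref{LemGeo}(ii). By Lemma~\ref{LemGeo}(iii) and Markov's inequality, for $x$ in a set of measure at least $3/4$, half of the mass of $v_0$ lies within distance $Cq\varepsilon$ of $x$. Fix such an $x$. This ball is covered by a bounded number of blocks of side $q\varepsilon$, so $v_0$ has mean at least $c\omega$ on one of them, say $B_0$. Since $v_0\le C\omega$, we have $v\ge c\omega$ on a constant fraction of $B_0$. The oscillation bound with $j=q$ then gives $(\log v)_{B_0}\ge\log\omega-C$.

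\paragraph{Passing to scale $R$:} Follow the dyadic ancestors of $B_0$ up to the block $B$ of side $R\varepsilon$. A block and its parent of side $j\varepsilon$ have comparable mass, so their means of $\log v$ differ by at most $Cj/q$. Summing over $j$ and applying Chebyshev's inequality on $B$, we obtain $v\ge\omega e^{-C'R/q}$ on at least half of the mass of $B$. This set contains at least $cN(R\varepsilon)^d$ vertices.

\paragraph{Truncating the resolvent:} Since $t\ge q^2$, Lemma~\ref{LemGeo}(ii) shows that the terms $r\ge t$ contribute at most $C\omega e^{-t/q^2}\le C\omega e^{-bR/q}$ to $v$. For large $b$ this is at most $\frac12\omega e^{-C'R/q}$. On the set just found, we therefore have
\[
G_t(x,y)\ge\tfrac12\pi(y)\,\omega\,e^{-2bC'R^2/t}.
\]
Finally, $\omega\ge R^2/(R\varepsilon)^d$ because $d\ge2$, and $H_t\ge G_t/\Gamma_t\ge cG_t$ because $t\le\varepsilon^{-2}\le N$. \qed

\section{Proof of the minimax bound~\eqref{EqMinimax}}\label{AppMinimax}

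Let $\ell$ be the power of two with $m^{-1/(d+2)}/2<\ell\le m^{-1/(d+2)}$. For large $m$, we have $4\varepsilon\le\ell\le1/2$. For each block $B$ of side $\ell$, let $g_B$ be the distance to the boundary of $B$ on $B$, and zero elsewhere. For any signs $\sigma_B$, the function $\frac12+\sum_B\sigma_Bg_B$ belongs to $\mathcal F$ and takes values in $[1/4,3/4]$. We have $\|g_B\|^2\ge c\ell^{d+2}$. Flipping one sign changes the law of the observations by at most $C\beta N\ell^{d+2}\le C$ in Kullback--Leibler divergence, so every test of that sign errs with probability at least $c$. Assouad's lemma~\cite[Theorem 2.12]{Tsy} sums these errors over the $\ell^{-d}$ blocks and gives the lower bound $c\ell^2$. \qed

\end{document}
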